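\documentclass[hidelinks]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}

\title{Sparse approximate bases for invariant subspaces with a small spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies how sparse a basis of a dominant invariant subspace can be. The matrix is real symmetric of order $n$ and couples neighbouring sites of a grid of fixed dimension. It satisfies a filling condition: every cube of a fixed size supports a vector whose Rayleigh quotient reaches the wanted part of the spectrum. If $\kappa$ is the ratio of the spectral width to the gap, the spectral projector can extend over a distance of order $\kappa$. We prove that the subspace is nevertheless approximated to accuracy $\eps$ by a non-orthogonal basis whose columns are supported in cubes of side $\bigO(\log(2\kappa)\log(n/\eps))$, and whose condition number is polynomial in $n$, $\kappa$ and $1/\eps$. Given a localized initial basis with polynomially bounded conditioning and inverse overlap, one step of rational subspace iteration computes such a basis in $n\polylog(n\kappa/\eps)$ operations, without solving a global linear system. With no assumption on the gap, and a small margin in the filling condition, cubes of side $\bigO(\log^2(1/\eps))$ give a relative error $\eps$ per unknown in the partial trace, uniformly in $n$. A model problem shows that both bounds on the side are sharp when $\eps$ is polynomially small in $n$, and that a condition number of almost $1/\eps$ is unavoidable.
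\end{abstract}

\textbf{AMS:} 65F15, 65F50, 15A18

\section{Introduction}\label{sec:intro}

In electronic structure calculations the number $p$ of wanted eigenvectors grows in proportion to the order $n$ of the matrix, so that merely writing them down has a quadratic cost. Linear scaling methods avoid this by representing the invariant subspace through its projector or through a localized basis \cite{kohn,goedecker}. How well this works is governed by the ratio
\begin{equation}\label{eq:kappa}
\kappa=\frac{\lambda_1-\lambda_n}{\lambda_p-\lambda_{p+1}}
\end{equation}
of the spectral width to the gap. The entries of the projector fall below $\eps$ at a distance $\bigO(\kappa\log(1/\eps))$ from the diagonal \cite{bbr,benzirinelli}. For a metal at zero temperature, $\kappa$ grows with the system and the projector decays only algebraically.

A subspace, however, has many bases. Alimisis, Saad and Vandereycken \cite{asv} start from this distinction between a subspace and its representations, and develop subspace iteration methods that minimize the partial trace on the Grassmann manifold. The best rates known or conjectured for such methods, and for Chebyshev filters, require about $\sqrt\kappa$ block products per digit \cite{asv,avv,saadbook}. Applied to a localized initial basis, a Chebyshev filter gives a non-orthogonal basis whose columns extend over a distance $\sqrt\kappa$, up to a logarithm. We know of no better general bound in two or more dimensions.

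That giving up orthogonality improves localization is an old observation \cite{anderson}. It is studied in \cite{hevanderbilt,elilu} and exploited by localized subspace iteration algorithms \cite{garcia,motamarri}. For periodic metals, rapidly decaying bases have been obtained by enlarging the subspace \cite{cornean}. It is therefore natural to ask how far the improvement goes when the dimension is kept equal to $p$. Does a small gap make the subspace itself nonlocal, or only its projector and its well-conditioned bases?

This paper shows that the subspace remains local, with a logarithmic dependence on $\kappa$. We consider real symmetric matrices that couple neighbouring sites of a grid in any fixed dimension. No periodicity is required. The one further assumption is a \emph{filling condition}, which excludes large regions without wanted states. It holds for every periodic matrix when $p/n$ is bounded below, and it cannot be dropped. Under these assumptions we prove the following.

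First, the dominant subspace is approximated to accuracy $\eps$, in the largest principal angle, by $p$ vectors that are each supported in a cube of side $\bigO(\log(2\kappa)\log(n/\eps))$. Their condition number is polynomial in $n$, $\kappa$ and $1/\eps$ (Corollary~\ref{cor:exist}). Thus a metal whose gap is an inverse power of $n$ has an accurate basis with $\polylog(n)$ nonzeros per column. Second, if a localized initial basis is given, whose condition number and inverse overlap with the subspace are polynomially bounded, then such a basis can be computed in $n\polylog(n\kappa/\eps)$ operations (Theorem~\ref{thm:main}). Third, if the filling condition holds with a small margin, then for any gap and any $n$, cubes of side $\bigO(\log^2(1/\eps))$ give an error $\eps$ per unknown in the partial trace, relative to the spectral width (Theorem~\ref{thm:trace}). Both bounds on the side are sharp when $\eps$ is polynomially small in $n$.

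There is a price. On a model problem, every basis that is much narrower than $\kappa$ has a condition number of almost $1/\eps$ (Theorem~\ref{thm:cond}). The long-range part of the projector $X(X^TX)^{-1}X^T$ is carried by the inverse Gram matrix, so our results do not give the entries of the projector in nearly linear time. The constants are large, and the paper is theoretical.

We point out the closest related work. Rational filters are known to need only $\bigO(\log(2\kappa)\log(1/\eps))$ poles. They are used in FEAST \cite{guettel} and in pole expansion methods \cite{pexsi}, which factor global matrices at a cost $\bigO(n^{3/2})$ in two dimensions and $\bigO(n^2)$ in three. In one dimension they show that the projector has off-diagonal blocks of low numerical rank \cite{kressner}. Also in one dimension, the passage from such ranks to short generators is familiar from trellis theory \cite{trellis}, and recursive filter banks \cite{herley} provide translation invariant examples. Our construction chooses local right-hand sides whose solutions remain local. This idea underlies B-splines and the super-localization of Hauck and Peterseim \cite{slod} for elliptic problems, and we implement it with a fundamental null space basis in the sense of \cite{coleman}. The difficulty is to find \emph{exactly} $p$ independent local vectors, with a bound on their conditioning. We resolve it by a counting lemma and a small perturbation of the pivot blocks.

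The first part of the paper derives the method and analyzes its accuracy, sparsity and cost. The second part treats matrices without a gap. We end with the lower bounds.

\section{Background and notation}\label{sec:back}

\subsection{Invariant subspaces and their bases}

Let $A$ be a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $1\le p<n$. We write $L=\lambda_1-\lambda_n$ and $\delta=\lambda_p-\lambda_{p+1}$, so that $\kappa=L/\delta$. When $\delta>0$, the orthogonal projector onto the dominant subspace of dimension $p$ is denoted by $P$. All norms are Euclidean or spectral norms.

For $X\in\RR^{n\times p}$ of full rank, let $P_X$ be the orthogonal projector onto $\Span(X)$ and let $\cond(X)=\|X\|/\sigma_{\min}(X)$. The largest principal angle $\theta(X)$ between $\Span(X)$ and the dominant subspace satisfies
\[
\sin\theta(X)=\|P_X-P\|=\max_{0\ne x\in\Span(X)}\frac{\|(I-P)x\|}{\|x\|}.
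\]
Consequently, for $x\in\Span(X)$ and $u\perp\Span(X)$,
\begin{equation}\label{eq:angle}
\|Px\|\ge\cos\theta(X)\,\|x\|,\qquad \|(I-P)u\|\ge\cos\theta(X)\,\|u\|.
\end{equation}
The objective function of \cite{asv}, written for a basis that need not be orthonormal, is
\[
\phi(X)=-\tfrac12\Tr(AP_X).
\]
Its minimum is $\phi^*=-\frac12(\lambda_1+\dots+\lambda_p)$. We will use the standard inequality
\begin{equation}\label{eq:growth}
\phi(X)-\phi^*\ge\tfrac12\,\delta\sin^2\theta(X);
\end{equation}
see, e.g., the proof of quadratic growth in \cite{av}.

\subsection{Notation and assumptions}\label{sec:assume}

For a set $Q$ of indices, $A_Q$ is the corresponding principal submatrix, and vectors on $Q$ are extended by zero. The \emph{interior} $Q^\circ$ consists of those $i\in Q$ for which all indices at distance at most two from $i$ in the graph of $A$ belong to $Q$. The \emph{boundary} is $\partial Q=Q\setminus Q^\circ$.

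Our main results concern the periodic grid $(\ZZ/N\ZZ)^d$. Every index is attached to a site, and every site carries at least one and at most $b$ indices. The matrix $A$ is \emph{local} if $A_{ij}=0$ unless the sites of $i$ and $j$ differ by at most one in each coordinate. Dirichlet boundary conditions are a special case, and couplings of a longer fixed range are covered by grouping sites. A \emph{cube of side} $R$ is a product of $d$ runs of $R$ consecutive residues, or the whole grid if $R\ge N$. We identify it with the indices that it carries. A matrix $X$ has \emph{width} at most $R$ if each column is supported in a cube of side $R$. It then has at most $bR^d$ nonzeros per column.

We will cut the grid as follows. If $N\ge2h$, split $\ZZ/N\ZZ$ into runs with lengths in $[h,2h)$ and call their products \emph{boxes}. If $N<2h$, the whole grid is the only box. We call this an \emph{$h$-partition}. A cube of side at most $h$ crosses at most one cut in each direction.

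\paragraph{The filling condition}
We say that $A$ is \emph{$\ell$-filled at level} $\lambda$ if
\begin{equation}\label{eq:filled}
\lambda_{\max}(A_Q)\ge\lambda\qquad\text{for every cube $Q$ of side $\ell$.}
\end{equation}
The relevant level is $\lambda=\lambda_p$. In physical terms, the system contains no vacuum of size $\ell$.

For example, the finite difference Laplacian has its spectrum in $[0,4d]$, and its largest eigenvalue on a cube of side $\ell$ with Dirichlet conditions exceeds $4d-d\pi^2/\ell^2$. It is therefore filled at any fixed level below $4d$, with $\ell$ independent of the large parameter $N$.

More generally, suppose that $A$ is local and invariant under translations by $a$ sites along each axis. Let $t>2dbn/p$ be an integer. Then $A$ is $(t+a)$-filled at level $\lambda_p$. This is trivial if $t>N$. Otherwise, deleting $\lceil N/t\rceil$ layers of sites in each direction removes at most $2dbn/t<p$ indices and leaves uncoupled boxes with sides less than $t$. By interlacing, one of them has an eigenvalue that is at least $\lambda_p$, and every cube of side $t+a$ contains a translate of that box.

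\paragraph{Normalization}
It is convenient to work with a symmetric matrix $H$ and a number $0<g\le\frac12$ such that
\begin{equation}\label{eq:H}
\text{$H$ has $p$ eigenvalues in $[g,1]$ and all others in $[-1,-g]$.}
\end{equation}
Then $P$ and $\theta(X)$ refer to the positive eigenvalues of $H$. When $\delta>0$, we can take
\begin{equation}\label{eq:dict}
H=\frac{A-\mu I}{L},\qquad \mu=\frac{\lambda_p+\lambda_{p+1}}2,\qquad g=\frac1{2\kappa}.
\end{equation}
With this choice, $A$ is $\ell$-filled at level $\lambda_p$ exactly when $H$ is $\ell$-filled at level $g$. Throughout, $0<\eps\le\frac12$.

\subsection{Subspace iteration with a rational filter}\label{sec:filter}

Let $Z\in\RR^{n\times p}$ be an initial basis, and let $K$ and $\gamma>0$ be known bounds such that
\begin{equation}\label{eq:Z}
K^{-1}\le\sigma_{\min}(Z)\le\|Z\|\le1,\qquad \cos\theta(Z)\ge\gamma .
\end{equation}
One step of subspace iteration replaces $\Span(Z)$ by $\Span(r(H)Z)$, where $r$ is a filter. We use Zolotarev's approximation of the sign function. For each $k\ge1$ there are explicit numbers $\alpha_j,\beta_j>0$ such that $s(t)=\sum_{j=1}^k\alpha_jt/(t^2+\beta_j)$ satisfies
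\[
|s(t)-\sign t|\le4\exp\Bigl(-\frac{\pi^2k}{\log(4/g)}\Bigr)\qquad\text{for } g\le|t|\le1 .
\]
See \cite{eshof} for the partial fractions and \cite{beckermann} for the error bound. We fix
\begin{equation}\label{eq:k}
k=\Bigl\lceil\frac1{\pi^2}\,\log\frac4g\,\log\frac8{\gamma\eps}\Bigr\rceil,\qquad r=\frac{1+s}2 .
\end{equation}
For $g\le|t|\le1$ we then have $|s(t)|\le2$, and $r(t)$ is within $\gamma\eps/4$ of $(1+\sign t)/2$. In particular,
\begin{equation}\label{eq:rP}
\|r(H)-P\|\le\gamma\eps/4 .
\end{equation}
Put $q_j(t)=(t^2+\beta_j)/(1+\beta_j)$, $M_j=q_j(H)$ and $w_j=\alpha_j/(1+\beta_j)$. Then
\begin{equation}\label{eq:M}
s(H)=\sum_{j=1}^kw_jHM_j^{-1},\qquad g^2I\preceq M_j\preceq I,\qquad \sum_{j=1}^kw_j=s(1)\le2 .
\end{equation}

A suitable initial basis can always be found among the coordinate vectors. This is the classical maximal volume argument \cite{gtz}; selected columns of $P$ are used for localization in \cite{scdm}.

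\begin{lemma}\label{lem:maxvol}
Some $p$ columns of the identity matrix form a matrix $Z$ with $\cos\theta(Z)\ge1/n$.
\end{lemma}
\begin{proof}
Let $V$ be an orthonormal basis of the range of $P$, and let $V_S$ be a $p\times p$ submatrix of $V$ whose determinant has the largest modulus. By Cramer's rule, the entries of $VV_S^{-1}$ have modulus at most one. Hence $\|V_S^{-1}\|=\|VV_S^{-1}\|\le\sqrt{np}\le n$. The coordinate vectors of the selected rows satisfy $\cos\theta(Z)=\sigma_{\min}(V_S)$.
\end{proof}

\section{Subspace iteration and the null space perspective}\label{sec:method}

Computing $r(H)Z$ requires global solves with the matrices $M_j$, and the result is dense. Only its span is needed, however. We now describe this span by sparse equations and then parametrize their solutions differently.

\subsection{The filtered subspace as a null space}

Collect a coefficient vector $c\in\RR^p$ and auxiliary vectors $y_1,\dots,y_k\in\RR^n$ in $v=(c,y_1,\dots,y_k)$. Define a $kn\times(p+kn)$ matrix $B$ and an $n\times(p+kn)$ matrix $T$ by
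\begin{equation}\label{eq:BT}
Bv=\bigl(M_jy_j-Zc\bigr)_{j=1}^k,\qquad Tv=\frac12\Bigl(Zc+H\sum_{j=1}^kw_jy_j\Bigr).
\end{equation}
If $Bv=0$, then $y_j=M_j^{-1}Zc$ and $Tv=r(H)Zc$. Therefore
\[
\Span(r(H)Z)=T(\ker B).
\]
The usual basis of this space treats the $p$ entries of $c$ as free unknowns and solves for the rest. Any other choice of $p$ free unknowns will do, provided that the remaining columns of $B$ form an invertible matrix. We will make that matrix block diagonal.

\subsection{Elimination by subdomains}\label{sec:elim}

A partition of the indices into subdomains is \emph{admissible} if every subdomain $Q$ contains the supports of at least $k|\partial Q|$ columns of $Z$. Given such a partition, choose as the \emph{pivot unknowns} of $Q$
\begin{itemize}
\item the $k|Q^\circ|$ entries of $y_1,\dots,y_k$ at the interior indices of $Q$, and
\item the coefficients $c_i$ of $k|\partial Q|$ columns of $Z$ that are supported in $Q$.
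\end{itemize}
These are $k|Q|$ unknowns. They occur only in the $k|Q|$ equations $(M_jy_j-Zc)_i=0$ with $i\in Q$, and so they define a square block $B_Q$. Ordering all the pivot unknowns first gives
\[
B=[B_1,\ B_2],\qquad T=[T_1,\ T_2],\qquad B_1=\diag(B_Q).
\]
Exactly $p$ unknowns remain free. In effect, the boundary values of the $y_j$ have been exchanged for coefficients of the initial basis.

The blocks $B_Q$ may be singular, and we have no control over their smallest singular values. On the other hand, $B$ has full row rank and $BB^T\succeq g^4I$, so its null space is stable under perturbations. We can therefore \emph{make} the blocks invertible. Set
\begin{equation}\label{eq:tau}
\Gamma=\frac{4\sqrt k\,K}{g^2\gamma},\qquad\tau=\frac{\eps}{4\Gamma},
\end{equation}
and raise every singular value of $B_Q$ that is below $\tau$ to $\tau$. This preserves the block diagonal structure. The resulting method is Algorithm~\ref{alg:sparse}.

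\begin{algorithm}
\caption{\texttt{Sparse Rational Subspace Iteration}$(H,Z)$}\label{alg:sparse}
\begin{algorithmic}[1]
\State \textbf{Input:} $H$, $g$ as in \eqref{eq:H}; $Z$, $K$, $\gamma$ as in \eqref{eq:Z}; $\eps$; an admissible partition.
\State Form the matrices $B$ and $T$ of \eqref{eq:BT}, with $k$ from \eqref{eq:k}.
\For{each subdomain $Q$}
\State Select the pivot unknowns and compute the SVD $B_Q=U\diag(\sigma_i)W^T$.
\State Set $\widetilde B_Q=U\diag(\max\{\sigma_i,\tau\})W^T$, with $\tau$ from \eqref{eq:tau}.
\EndFor
\State \textbf{Return:} $X=T_2-T_1\widetilde B_1^{-1}B_2$, where $\widetilde B_1=\diag(\widetilde B_Q)$.
\end{algorithmic}
\end{algorithm}

\section{Accuracy and sparsity of the computed basis}\label{sec:analysis}

We first analyze Algorithm~\ref{alg:sparse} for any admissible partition. We then show that the filling condition makes a partition into boxes of logarithmic size admissible, whatever the localized initial basis may be. Assumptions \eqref{eq:H} and \eqref{eq:Z} are in force throughout.

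\subsection{Accuracy and conditioning}

The following lemma concerns every vector of the perturbed null space. Its conclusion is therefore unaffected by the conditioning of the basis that we choose for that space.

\begin{lemma}\label{lem:pert}
If $\|\widetilde B-B\|\le\tau$ and $\widetilde Bv=0$, then
\[
\|(I-P)Tv\|\le\eps\|Tv\|\qquad\text{and}\qquad\|Tv\|\ge\frac{\|v\|}{2\Gamma}.
\]
\end{lemma}
\begin{proof}
Let $e=(e_1,\dots,e_k)=Bv$. Then $\|e\|\le\tau\|v\|$ and $y_j=M_j^{-1}(Zc+e_j)$. By \eqref{eq:M} and $\tau\le g^2/2$,
\[
\|v\|\le\|c\|+g^{-2}\bigl(\sqrt k\,\|c\|+\tau\|v\|\bigr)\le2\sqrt k\,g^{-2}\|c\|+\tfrac12\|v\|.
\]
Since $\|c\|\le K\|Zc\|\le K\gamma^{-1}\|PZc\|$ by \eqref{eq:angle} and \eqref{eq:Z}, this gives
\begin{equation}\label{eq:v}
\|v\|\le\Gamma\|PZc\|.
\end{equation}

Next, $Tv=r(H)Zc+\frac12Fe$ with $F=[w_1HM_1^{-1},\dots,w_kHM_k^{-1}]$. For a fixed $t$, the numbers $w_jt/q_j(t)$ have the same sign, so the sum of their squares is at most $s(t)^2$. Hence $FF^T\preceq s(H)^2\preceq4I$. Using \eqref{eq:rP} and \eqref{eq:v}, we obtain
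\[
\|Tv-PZc\|\le\frac{\gamma\eps}4\|Zc\|+\tau\|v\|\le\frac\eps2\|PZc\|.
\]
Thus $\|Tv\|\ge\frac12\|PZc\|$ and $\|(I-P)Tv\|\le\frac\eps2\|PZc\|$. Together with \eqref{eq:v}, these imply both claims.
\end{proof}

To describe the supports, we attach a \emph{seed} to each free unknown. The seed of $c_i$ is the support of the $i$th column of $Z$. The seed of the $i$th entry of $y_j$ is the set of indices at distance at most two from $i$.

\begin{proposition}\label{prop:alg}
For any admissible partition, Algorithm~\ref{alg:sparse} returns a matrix $X\in\RR^{n\times p}$ of full rank with
\begin{equation}\label{eq:quality}
\sin\theta(X)\le\eps,\qquad\cond(X)\le\frac{576\,k^{3/2}K^2}{g^4\gamma^2\eps}.
\end{equation}
Each column of $X$ is supported in the union of the subdomains that meet the seed of the corresponding free unknown.
\end{proposition}
\begin{proof}
Let $\widetilde B=[\widetilde B_1,\ B_2]$. By construction, $\|\widetilde B-B\|\le\tau$ and $\|\widetilde B_1^{-1}\|\le1/\tau$. We have
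\[
X=TY,\qquad Y=\begin{bmatrix}-\widetilde B_1^{-1}B_2\\ I\end{bmatrix},\qquad\widetilde BY=0,\qquad\sigma_{\min}(Y)\ge1 .
\]
Lemma~\ref{lem:pert}, applied to the vectors of $\Span(Y)$, gives $\sigma_{\min}(X)\ge1/(2\Gamma)$ and $\sin\theta(X)\le\eps$. From \eqref{eq:M} and \eqref{eq:BT} we get $\|T\|\le\frac32$ and $\|B\|\le2\sqrt k$, so $\|Y\|\le3\sqrt k/\tau$. Therefore $\cond(X)\le9\sqrt k\,\Gamma/\tau$, which is the bound in \eqref{eq:quality}.

The columns of $B_2$ and $T_2$ that belong to a free unknown involve only indices in its seed. Since $\widetilde B_1$ is block diagonal, the corresponding column of $\widetilde B_1^{-1}B_2$ involves only pivot unknowns of subdomains that meet the seed. Finally, $T$ maps the pivot unknowns of $Q$ to vectors supported in $Q$.
\end{proof}

\subsection{Counting the columns of the initial basis}

Let $\nu(Q)$ be the number of eigenvalues of $H_Q$ that are at least $g$. The next lemma shows that an initial basis must supply about that many columns to $Q$, even if its overlap $\gamma$ is very small.

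\begin{lemma}\label{lem:count}
For every set $Q$ of indices, the supports of at least $\nu(Q)-k|\partial Q|$ columns of $Z$ meet $Q$.
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the invariant subspace of $H_Q$ for its eigenvalues in $[g,1]$. Its dimension is $\nu(Q)$. For $u\in\mathcal W$, put $y_j=q_j(H_Q)^{-1}u$. Requiring that $y_1,\dots,y_k$ vanish on $\partial Q$ imposes $k|\partial Q|$ linear conditions on $u$. If the lemma were false, some unit vector $u\in\mathcal W$ would satisfy these conditions and be orthogonal to all the columns of $Z$ that meet $Q$. It would then be orthogonal to $\Span(Z)$.

Since $y_j$ is supported in $Q^\circ$, we have $Hy_j=H_Qy_j$ and $H^2y_j=H_Q^2y_j$. Hence $M_jy_j=u$, and $r(H)u=r(H_Q)u$ by \eqref{eq:M}. The filter is within $\gamma\eps/4$ of one on $[g,1]$, so $\|r(H_Q)u-u\|\le\gamma\eps/4$. With \eqref{eq:rP}, this gives $\|(I-P)u\|\le\gamma\eps/2<\gamma$, which contradicts \eqref{eq:angle}.
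\end{proof}

\subsection{Bases of logarithmic width}

Under the filling condition, $\nu(Q)$ grows like the volume of a box, whereas $k|\partial Q|$ grows like $k$ times its surface. Boxes with sides proportional to $k$ are therefore large enough. In the operation count below, arithmetic is exact, the filter coefficients are given, and a dense SVD of order $m$ counts as $\bigO(m^3)$ operations.

\begin{theorem}\label{thm:main}
Let $H$ satisfy \eqref{eq:H}, and suppose that it is local and $\ell$-filled at level $g$. Let $Z$ satisfy \eqref{eq:Z} and have width at most $R_0$. With $k$ from \eqref{eq:k}, set
\[
m=\max\bigl\{\lceil R_0/\ell\rceil,\ d\,8^db\,\ell^{d-1}k\bigr\},\qquad h=4\ell m .
\]
Then every $h$-partition is admissible. The basis $X$ returned by Algorithm~\ref{alg:sparse} satisfies \eqref{eq:quality} and has width at most
\[
R=16\bigl(R_0+d\,8^db\,\ell^dk\bigr).
\]
It is computed in $\bigO(nk^3R^{2d})$ operations, with a constant that depends only on $d$ and $b$.
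\end{theorem}
\begin{proof}
A partition with a single box has no boundary and is admissible. Otherwise, let $Q$ be a box. It contains a cube $Q'$ of side $2\ell m$ that is surrounded by at least $\ell m\ge R_0$ layers of sites of $Q$. Every column of $Z$ that meets $Q'$ is thus supported in $Q$.

The cube $Q'$ contains $m^d$ cubes of side $\ell$, separated from each other by at least one layer of sites. Each of them supports a unit vector $u$ with $u^THu\ge g$. These vectors are orthonormal, and they are $H$-orthogonal because $H$ is local. By the minimax principle, $\nu(Q')\ge m^d$.

The boundaries of $Q$ and $Q'$ lie in the two outer layers of their $2d$ faces. Each therefore has at most $4db(2h)^{d-1}$ indices, and
\[
k|\partial Q|+k|\partial Q'|\le8dbk\,(8\ell m)^{d-1}\le m^d\le\nu(Q').
\]
By Lemma~\ref{lem:count}, at least $k|\partial Q|$ columns of $Z$ meet $Q'$. Hence the partition is admissible and Proposition~\ref{prop:alg} applies.

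Every seed lies in a cube of side $\max\{R_0,5\}\le h$. The boxes that meet it are contained in a cube of side $4h\le R$, which proves the bound on the width.

It remains to count operations. Each block $B_Q$ has order $\bigO(kh^d)$. The number of free unknowns whose seeds meet $Q$ is also $\bigO(kh^d)$. For the entries of the $y_j$ this is clear. For the coefficients $c_i$ it holds because the columns of $Z$ that meet $Q$ are independent and supported in a common cube of side $4h$. The work is thus $\bigO(k^3h^{3d})$ per box, and there are at most $n/h^d$ boxes if $N\ge2h$. If $N<2h$, then $n=\bigO(h^d)$ and the total work is $\bigO(k^3n^3)$. In both cases it is $\bigO(nk^3h^{2d})$.
\end{proof}

The width and the work per unknown depend on $g$, $\gamma$ and $\eps$ only through their logarithms, and they do not otherwise depend on $n$. A crude initial basis is therefore sufficient. For instance, suppose that $Z^THZ\succeq0$. A unit vector $z\in\Span(Z)$ then satisfies $0\le\|Pz\|^2-g(1-\|Pz\|^2)$, so we may take $\gamma^2=g/(1+g)$.

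Combining the theorem with Lemma~\ref{lem:maxvol} gives a statement about the subspace alone.

\begin{corollary}\label{cor:exist}
Let $A$ be local and $\ell$-filled at level $\lambda_p$, with $\delta>0$. Put $k=\lceil\pi^{-2}\log(8\kappa)\log(8n/\eps)\rceil$. There is a matrix $X\in\RR^{n\times p}$ of full rank and of width at most
\[
C_d\,b\,\ell^d\,\log(2\kappa)\log(n/\eps),
\]
where $C_d$ depends only on $d$, such that
\[
\sin\theta(X)\le\eps,\qquad\cond(X)\le10^4\,k^{3/2}\kappa^4n^2/\eps .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to \eqref{eq:dict} and to the basis of Lemma~\ref{lem:maxvol}, for which $R_0=K=1$ and $\gamma=1/n$.
\end{proof}

The gaps of $A$ that are shorter than $L/n^2$ have total length less than $L/n$. Hence $\kappa\le n^2$ for all thresholds between wanted and unwanted eigenvalues in $[\lambda_n,\lambda_1]$, apart from a set of relative measure $1/n$. For such a threshold, fixed $d,b,\ell$, and $\eps$ an inverse power of $n$, the width in Corollary~\ref{cor:exist} is $\bigO(\log^2n)$.

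The sparsity does not rely on very long numbers. Relative errors of size $\eta$ in the entries of $X$ change $P_X$ by at most $\eta\sqrt p\,\cond(X)$, as long as this quantity is less than one. Thus $\bigO(\log(n\kappa/\eps))$ significant bits per nonzero preserve an accuracy of $2\eps$.

The grid was used only to compare volumes with surfaces. For a general sparsity pattern, such as that of an unstructured mesh, the result takes the following form.

\begin{corollary}\label{cor:graph}
Let $A$ be any real symmetric matrix with $\delta>0$, and let $k$ be as in Corollary~\ref{cor:exist}. Suppose that the indices are partitioned into sets $Q$ such that each $A_Q$ has at least $2k|\partial Q|$ eigenvalues in $[\lambda_p,\lambda_1]$. Then there is a basis $X$ with the bounds on $\sin\theta(X)$ and $\cond(X)$ of Corollary~\ref{cor:exist}, each column of which is supported in the union of the sets $Q$ that are within distance two of a single index.
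\end{corollary}
\begin{proof}
Take $Z$ from Lemma~\ref{lem:maxvol}. A coordinate vector that meets $Q$ is supported in $Q$, so the partition is admissible by Lemma~\ref{lem:count}. Now use Proposition~\ref{prop:alg}.
\end{proof}

\section{Trace minimization without a gap}\label{sec:trace}

We now ask how much is lost when $\phi$ is minimized over bases of a given width. For this measure of the error, both $\kappa$ and $n$ disappear from the bounds. The idea is to cut the grid into boxes of side about $1/\eps$ and to open a small gap in each box.

The gap is provided by Minami's estimate \cite{minami,cgk}, which reads as follows. Let $S$ be a real symmetric matrix of order $m$, and let $D$ be diagonal with independent entries that are uniform on an interval of length $a$. Then the probability that $S+D$ has at least two eigenvalues in a given interval $J$ is at most $\frac{\pi^2}2(m|J|/a)^2$.

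\begin{lemma}\label{lem:minami}
Let $S$ be real symmetric of order at most $n_0$, with its spectrum in $[-1,3]$. There is a diagonal matrix $D$ with entries in $[0,\eps/2]$ such that consecutive eigenvalues of $S+D$ differ by at least $\sigma=\eps^2/(500n_0^2)$.
\end{lemma}
\begin{proof}
Choose $D$ at random as above. Two eigenvalues at a distance less than $\sigma$ lie in a common interval $[-1+j\sigma,\,-1+(j+2)\sigma]$ with an integer $0\le j\le5/\sigma$. The probability of this event is at most $(6/\sigma)\cdot5\,(4\sigma n_0/\eps)^2<1$.
\end{proof}

\begin{theorem}\label{thm:trace}
Let $A$ be local and $\ell$-filled at level $\lambda_p+\eps L$. The gap $\delta$ may be zero. There is a matrix $X\in\RR^{n\times p}$ of full rank and of width at most $C\log^2(1/\eps)$ such that
\[
\phi(X)-\phi^*\le\eps Ln,\qquad\cond(X)\le\eps^{-C}.
\]
The constant $C$ depends only on $d$, $b$ and $\ell$.
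\end{theorem}
\begin{proof}
The case $L=0$ is trivial. After a shift and a scaling, we may assume that $\lambda_p=0$ and $L=1$. Then $\|A\|\le1$, and $-2\phi^*$ is the sum of the positive eigenvalues of $A$.

We first decouple the grid. Take an $h$-partition into boxes $\Omega$, with $h=\max\{2\ell,\lceil12db/\eps\rceil\}$. Each box has at most $n_0=b(2h)^d$ indices. Let $\Pi$ be the coordinate projector onto the indices that $A$ couples to another box. These lie in the outer layers of the boxes, so their number satisfies
\[
n_1\le2dbn/h\le\eps n/6 .
\]
The matrix $A-\diag(A_\Omega)$ has norm at most $2$, and its nonzero rows and columns belong to these indices. Therefore
\[
A_0=\diag(A_\Omega)+2\Pi
\]
satisfies $A_0\succeq A$, and $A_0-A$ has rank at most $n_1$ and trace $2n_1$. It follows that $A_0$ has at least $p$ nonnegative eigenvalues and at most $p+n_1$ positive ones. We can thus choose an integer $p_\Omega$ for each box, between the numbers of positive and of nonnegative eigenvalues of $(A_0)_\Omega$, such that $p'=\sum_\Omega p_\Omega$ satisfies
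\[
p\le p'\le p+n_1 .
\]

Next we open a gap. Applying Lemma~\ref{lem:minami} in each box gives a matrix $A_1=A_0+D$ whose blocks have eigenvalue spacings of at least $\sigma$. Define
\[
\mu_\Omega=\lambda_{p_\Omega+1}\bigl((A_1)_\Omega\bigr)+\sigma/2\quad\text{if }p_\Omega<|\Omega|,\qquad\mu_\Omega=-\sigma/2\quad\text{otherwise.}
\]
Exactly $p_\Omega$ eigenvalues of $(A_1)_\Omega$ exceed $\mu_\Omega$, and none is closer to it than $\sigma/2$. Moreover, $-1\le\mu_\Omega\le(\eps+\sigma)/2$, because $\lambda_{p_\Omega+1}((A_0)_\Omega)\le0$ in the first case. Hence the local matrix
\[
H=\tfrac18\diag\bigl((A_1)_\Omega-\mu_\Omega I\bigr)
\]
satisfies \eqref{eq:H} with $g=\sigma/16$ and with $p'$ in place of $p$. (The value $p'=n$ is allowed in Sections~\ref{sec:method} and~\ref{sec:analysis}.) A cube of side $2\ell$ contains a cube $Q$ of side $\ell$ that lies in one box $\Omega$. Since $(A_1)_Q\succeq A_Q$, the hypothesis gives $\lambda_{\max}(H_Q)\ge(\eps-\mu_\Omega)/8\ge g$. Thus $H$ is $2\ell$-filled at level $g$.

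Let $P'$ be the projector for the positive eigenvalues of $H$. It is block diagonal, so Lemma~\ref{lem:maxvol}, applied in each box, gives an initial basis with $R_0=K=1$ and $\gamma=1/n_0$. Both $1/g$ and $1/\gamma$ are bounded by powers of $1/\eps$. By Theorem~\ref{thm:main}, there is a matrix $X'$ with $p'$ columns, width at most $C\log^2(1/\eps)$ and $\cond(X')\le\eps^{-C}$, such that $\|P_{X'}-P'\|\le\eps$. Delete any $p'-p$ of its columns to obtain $X$. This increases neither the width nor the condition number.

Finally, we compare the traces. Since $A_1\succeq A_0\succeq A$, the choice of the $p_\Omega$ gives $\Tr(A_1P')\ge-2\phi^*$. The positive semidefinite matrix $A_1-A$ has trace at most $2n_1+\eps n/2$, so
\[
\Tr(AP')\ge-2\phi^*-2n_1-\eps n/2 .
\]
Replacing $P'$ by $P_{X'}$ changes the left-hand side by at most $\eps n$. Replacing $P_{X'}$ by $P_X$ changes it by at most $n_1$, because $P_{X'}-P_X$ is an orthogonal projector of rank $p'-p$. Altogether, $2(\phi(X)-\phi^*)\le3n_1+\frac32\eps n\le2\eps n$.
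\end{proof}

If the filling condition holds with a fixed margin, the error per unknown of the best basis of width $R$ thus decays like $\exp(-c\sqrt R)$ for some $c>0$, for metals as well as for insulators.

\section{Lower bounds}\label{sec:lower}

We now show that the width cannot be reduced further, and that ill-conditioning cannot be avoided. The bounds hold for all bases, however they are computed.

Let $N\ge14$ with $N\equiv2\pmod4$, and take $b=1$, $n=N^d$ and $p=n/2$. The model matrix couples each site, with weight one, to its two neighbours along the first axis. For $d=1$ it is the periodic finite difference Laplacian, up to a shift and a sign. Its eigenvalues are $2\cos\omega$ with $\omega\in(2\pi/N)\ZZ$, and the wanted frequencies are those with $|\omega|<\pi/2$. Hence
\[
L=4,\qquad\lambda_p=-\lambda_{p+1}=2\sin(\pi/N)<\tfrac12,\qquad N/\pi\le\kappa\le N/2 .
\]
The matrix is $2$-filled at level $1$. So Corollary~\ref{cor:exist} applies to it, and so does Theorem~\ref{thm:trace} for $\eps\le\frac18$.

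\subsection{The width}

The proof compares the ranks of off-diagonal blocks. A similar obstruction for Gaussian matrix product states appears in \cite{francorubio}.

\begin{theorem}\label{thm:width}
For the model matrix, every $X\in\RR^{n\times p}$ of full rank and of width at most $R\le\sqrt N/128$ satisfies
\[
\sin\theta(X)\ge N^{-2}\exp\Bigl(-\frac{32\pi^2R}{\log N}\Bigr).
\]
\end{theorem}
\begin{proof}
Let $J$ be the set of sites with first coordinate in $\{1,\dots,N/2\}$, and let $J'$ be its complement. A column of $X$ that meets both sets is supported within $R-1$ layers on either side of one of the two interfaces. Since the columns are independent, at most $4(R-1)N^{d-1}$ of them are of this kind. The projector onto the span of the other columns is block diagonal with respect to $J$ and $J'$. With $m=4R$, the $(J,J')$ block of $P_X$ therefore has rank less than $mN^{d-1}$. It follows that $\|P_X-P\|$ is at least the smallest singular value of any square submatrix of order $mN^{d-1}$ of the $(J,J')$ block of $P$.

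We have $P=P_1\otimes I$, where
\[
(P_1)_{xy}=\frac{\sin(\pi(x-y)/2)}{N\sin(\pi(x-y)/N)}\qquad(x\ne y).
\]
Put $\xi=\log N/(8m)$. For $1\le i\le m$, the interval $[\sqrt Ne^{(2i-2)\xi},\sqrt Ne^{(2i-1)\xi}]$ has length at least $\sqrt N\xi\ge4$. It thus contains a number $4a_i+1$ with an integer $a_i$, and $4a_i+1\le N^{3/4}\le N/2$. Select the rows $x=2a_i+1$ and the columns $y=-2a_j$ of $P_1$, which correspond to $J$ and $J'$. With $\psi_i=\pi(4a_i+1)/(2N)$ and $t_i=\tan\psi_i\le1$, the selected entries are
\[
\frac{(-1)^{a_i+a_j}}{N\sin(\psi_i+\psi_j)}
=\frac1N\cdot\frac{(-1)^{a_i}}{\cos\psi_i}\cdot\frac1{t_i+t_j}\cdot\frac{(-1)^{a_j}}{\cos\psi_j}.
\]
Hence $\sin\theta(X)\ge1/(N\Tr G^{-1})$, where $G=[1/(t_i+t_j)]$ is a positive definite Cauchy matrix.

Since $\tan\psi/\psi$ is increasing, $t_{i+1}/t_i\ge e^\xi$. Cauchy's determinant formula now gives
\[
(G^{-1})_{ii}=2t_i\prod_{j\ne i}\Bigl(\frac{t_i+t_j}{t_i-t_j}\Bigr)^2
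\le2\exp\Bigl(4\sum_{j\ge1}\log\coth\frac{j\xi}2\Bigr)\le2e^{\pi^2/\xi},
\]
where the last step uses $\int_0^\infty\log\coth(t/2)\,dt=\pi^2/4$. The result follows because $2m\le N$ and $\pi^2/\xi=32\pi^2R/\log N$.
\end{proof}

In particular, $\sin\theta(X)\le\eps\le N^{-3}$ requires the width
\begin{equation}\label{eq:lower}
R\ge\min\Bigl\{\frac{\sqrt N}{128},\ \frac{\log N\,\log(1/\eps)}{96\pi^2}\Bigr\}.
\end{equation}
For large $N$ and $\exp(-N^{1/3})\le\eps\le N^{-3}$, this matches Corollary~\ref{cor:exist} up to a factor that depends only on $d$.

The order $\log^2(1/\eps)$ in Theorem~\ref{thm:trace} is sharp as well. Indeed, take $\eps=N^{-d-7}$. If $\phi(X)-\phi^*\le\eps Ln$, then $\sin^2\theta(X)\le2\eps\kappa n\le N^{-6}$ by \eqref{eq:growth}. For large $N$, the bound \eqref{eq:lower} at accuracy $N^{-3}$ then forces a width of order at least $\log^2N$, and this is of order $\log^2(1/\eps)$.

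\subsection{The condition number}

\begin{theorem}\label{thm:cond}
For the model matrix, let $X\in\RR^{n\times p}$ have full rank and width at most $R$, where $\rho=N/(2\pi R)\ge4$. If $\sin\theta(X)\le\eps$ with $2^{-N/2}\le\eps\le\frac12$, then
\[
\cond(X)\ge\tfrac12\,\eps^{-1+1/\log_2\rho}.
\]
\end{theorem}
\begin{proof}
Scale $X$ so that $\|X\|=1$. For $\omega\in(2\pi/N)\ZZ$, let $e_\omega$ be the unit eigenvector whose entry at the site $x$ is $n^{-1/2}e^{\mathrm i\omega x_1}$. The first coordinates in the support of each column form part of a run of $R$ consecutive integers. Hence $\|X^Te_\omega\|^2=f(\omega)$ for a real trigonometric polynomial $f$ of degree less than $R$. At these frequencies $0\le f\le1$, so Bernstein's inequality gives $\|f\|_\infty\le1+(\pi R/N)\|f\|_\infty$ and thus $\|f\|_\infty\le2$. By the same inequality, every $j$th difference of $f$ with step $2\pi/N$ has modulus at most $2\rho^{-j}$.

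At an unwanted frequency, $f(\omega)\le\|P_Xe_\omega\|^2\le\eps^2$. At a wanted one,
\[
f(\omega)\ge\sigma_{\min}(X)^2\|P_Xe_\omega\|^2\ge\tfrac34\sigma_{\min}(X)^2 .
\]
Let $\omega_0=\pi/2-\pi/N$ be the last wanted frequency. The next $N/2$ frequencies are unwanted. Choose $j=\lceil2\log_2(1/\eps)/\log_2\rho\rceil\le N/2$, so that $\rho^{-j}\le\eps^2$. Expanding the $j$th forward difference at $\omega_0$ yields
\[
\tfrac34\sigma_{\min}(X)^2\le f(\omega_0)\le(2^j-1)\eps^2+2\rho^{-j}\le3\,\eps^{2-2/\log_2\rho},
\]
which is the desired bound.
\end{proof}

When $R/\kappa$ tends to zero, the exponent in Theorem~\ref{thm:cond} tends to $-1$. The factor $1/\eps$ in \eqref{eq:quality} is therefore essentially necessary. The theorem also shows that an \emph{orthonormal} basis with $\sin\theta(X)\le\frac15$ has width greater than $N/(8\pi)\ge\kappa/(4\pi)$. For $d=1$ and $N$ just above $8\pi R$, it then follows from \eqref{eq:growth} that orthonormal bases of width $R$ have a trace error of order at least $Ln/R^2$, in contrast with Theorem~\ref{thm:trace}.

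\subsection{The filling condition}

Finally, take the same matrix with $d=1$, but now with $p=1$. The dominant eigenvector is constant, and $\kappa=1/\sin^2(\pi/N)\le N^2/4$. A vector with $R$ nonzero entries has $\cos^2\theta\le R/N$. Thus $\sin\theta\le\frac12$ requires $R\ge\frac34N\ge\frac32\sqrt\kappa$. Without a filling condition, the dependence on $\kappa$ that the Chebyshev filter provides cannot be improved.

\section{Conclusion}

For local symmetric matrices that satisfy a filling condition, we showed that the dominant subspace has approximate bases whose width is logarithmic in the inverse gap, although its orthonormal bases may need a width that is linear in the inverse gap. From a suitable localized initial basis, such a basis is obtained by one step of rational subspace iteration that involves only independent computations on subdomains. With a small margin in the filling condition, the partial trace is approximated at a root-exponential rate in the width, regardless of the gap and of the size of the matrix. The price is a polynomial condition number, and a model problem shows that some such price must be paid.

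Several questions remain open. We do not know how to find an initial basis in nearly linear time for an arbitrary filled matrix, nor whether the factor $\log n$ in Corollary~\ref{cor:exist} is needed at a fixed accuracy. The factor $b\ell^d$ in the width is large for fine discretizations, and elliptic structure might reduce it. We have also not analyzed Algorithm~\ref{alg:sparse} in floating point arithmetic or tested it numerically.

\end{document}
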